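# Minimum Budget Imbalance of Truthful Predictive Control with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a system operator can balance its budget while controlling a plant optimally and keeping truth-telling a dominant strategy. The plant is public and participation is mandatory. Each of the $N$ participants has a private quadratic cost whose weights lie in a known range of ratio $\kappa$. Imbalance is measured as a fraction of the optimal control cost, in the worst case over reports and over a class of plants. For linear plants without inequality constraints, the minimum is exactly $2(N-1)\rho^N/(1+\rho^{2N})$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It is attained by a tax that uses one counterfactual linear-quadratic problem per participant, with *complex* weights. We also find the exact minimum, for every $N$, under convex constraints and for general plants. These two values tend to $(\sqrt\kappa-1)^2/(2\sqrt\kappa)$ and $(\kappa-1)/2$, and they are already forced by saturating and by on/off actuators, respectively. All three guarantees can be delivered online. For any model predictive controller with welfare loss at most $\epsilon$, real-time taxes keep the running balance within the same bound at every step, and no participant gains more than $\epsilon$ by misreporting.

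## I. Introduction

Load frequency control (LFC) divides the work of restoring grid frequency among generators with different owners. An operator who uses model predictive control (MPC) for this purpose needs the owners' cost functions, and an owner can shift work to others by exaggerating its own cost. Tanaka and Gupta [1] showed that a real-time tax of Vickrey–Clarke–Groves (VCG) type limits this behavior: if the controller is within $\epsilon$ of optimal, then no false report is worth more than $\epsilon$.

Their tax contains a free term that must not depend on the payer's own reports. This term decides how much money the operator gains or loses. It is usually computed from a world in which the payer is absent, but a generator that is physically coupled to its neighbors is never absent. In [1] it is suggested to freeze the payer's input at zero, and budget balance is left open. Three questions remain.

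- (A) How small can the imbalance of an efficient and truthful mechanism be?
- (B) Which counterfactual should replace absence?
- (C) Do the answers survive hard constraints, finite prediction horizons and reports that arrive over time?

Efficient and truthful mechanisms on convex type spaces are Groves mechanisms [2], [3], which in general cannot be exactly balanced [4], [5]. Quadratic utilities with *public* curvature are a classical exception [6], but in LFC the curvature is the private information. Rebates that reduce the imbalance were introduced in [7], [8]. The results closest in spirit to ours are those of Guo and Conitzer [9] and Moulin [10]. They found worst-case optimal rebates for assigning identical objects to agents with scalar types, and for a fixed number of objects their loss is exponentially small in $N$. A divisible good with scalar bids is treated in [11], and general valuations over finitely many alternatives in [12]. For dynamic systems, exact balance is available under Bayesian incentive compatibility, which requires a prior [13], [14]. The scaled VCG mechanism of Ma and Kumar [15] avoids a deficit under a condition on the participants' market power. We know of no earlier determination of the least imbalance for control problems with private weight matrices.

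This paper answers (A)–(C) for quadratic costs, in the worst case over each of three classes of plants. Theorem 1 gives the exact set of achievable deficit and surplus bounds. In each class the optimal tax needs one counterfactual problem per participant, as the ordinary pivot tax does. For linear-quadratic (LQ) control, the counterfactual resets the payer's weights to nominal values and rotates the others' weights into the complex plane. Theorem 2 implements these taxes in real time with the same $\epsilon$ as in [1].

Several tools are borrowed. The positive real part of an optimal value under complex weights, the Cayley transform of the weights, and arithmetic–harmonic mean bounds are standard in the theory of composite materials [16], [17]. Recovering a value from evaluations along a curve is the idea behind secret sharing [18]. Our lower bounds use the alternating sum over a cube of types from [5].

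Section II gives an example, and Section III states the model and the main result. Section IV constructs the taxes, and Section V proves them optimal. Section VI treats online implementation, and Section VII concludes.

## II. Motivating Example

Four generators on one bus must cover a unit shortfall, so that $\sum_i u^i=1$. Generator $i$ incurs the cost $\theta^i(u^i)^2$, where $\theta^i\in[1/2,2]$ is private. The optimal cost is $V=(\sum_i1/\theta^i)^{-1}$. Suppose that every $\theta^i$ equals $2$, so that $V=1/2$.

*Case 1: frozen input.* The other three generators incur $3/8$ when generator $i$ takes part and $2/3$ when $u^i=0$. The pivot tax therefore pays $7/24$ to each generator. The operator's deficit is $7/6$, or 233% of the control cost.

*Case 2: complex counterfactual.* The rule of Section IV-A keeps generator $i$ in the system with weight $1$. It replaces the other three weights by $(8-6\sqrt{-1})/5$, $4$ and $(8+6\sqrt{-1})/5$. The formula for $V$ then gives $20/41$. The resulting taxes sum to $243/6562$, or 7.4% of the control cost. The bound of 7.4% holds for all reports and all LQ problems with four participants and this range.

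Table I shows how the best possible guarantee depends on $N$ and on the constraints.

**Table I.** Least worst-case imbalance divided by optimal cost, for $\kappa=4$.

| $N$ | 2 | 4 | 8 | 16 | $\to\infty$ |
|---|---|---|---|---|---|
| Linear, no inequality constraints | 0.220 | 0.074 | 0.0021 | $7.0\times10^{-7}$ | 0 |
| Linear, convex constraints | 0.220 | 0.246 | 0.249 | 0.250 | 1/4 |
| General | 0.429 | 0.818 | 1.105 | 1.286 | 3/2 |

The example also shows why we take participation to be mandatory. A generator with $u^i=0$ incurs no cost. Any mechanism that leaves every generator at least that well off has a deficit of at least $V$, even with full information.

## III. Problem Formulation

### A. Plant and costs

There are $N\ge2$ participants. The plant
$$x_{t+1}=f_t(x_t,u_t),\qquad (x_t,u_t)\in\mathcal Y_t,\qquad t=0,1,\dots \tag{1}$$
and the initial state $x_0$ are public. States and inputs are finite dimensional, each $f_t$ is continuous, and each $\mathcal Y_t$ is closed.

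Participant $i$ owns the components $z^i_t=(x^i_t,u^i_t)$ and incurs the cost $(z^i_t)^\top\Theta^i_tz^i_t$ at time $t$. A typical case is $\Theta^i_t=\mathrm{diag}(Q^i_t,R^i_t)$. We scale coordinates so that the public nominal weights are identity matrices. The private symmetric weights are known to satisfy
$$\kappa_i^{-1/2}I\preceq\Theta^i_t\preceq\kappa_i^{1/2}I,\qquad \kappa_i>1. \tag{2}$$

The *type* $\theta^i=(\Theta^i_t)_{t\ge0}$ is regarded as a block-diagonal operator on $\ell^2$, and so is the profile $\theta=(\theta^i,\theta^{-i})$. Let $\mathcal Z$ be the set of square-summable trajectories satisfying (1), assumed nonempty. Define
$$J^i(z;\theta^i)=\langle z^i,\theta^iz^i\rangle,\qquad J(z;\theta)=\sum_iJ^i(z;\theta^i),\qquad V(\theta)=\min_{z\in\mathcal Z}J(z;\theta).$$
The minimum is attained (see the Appendix). We consider three nested classes of problems.

- **Class L:** the maps $f_t$ are linear, and the constraints are absent or are linear equations. Then $\mathcal Z$ is a closed affine subspace.
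- **Class C:** the maps $f_t$ are linear and the sets $\mathcal Y_t$ are convex. Then $\mathcal Z$ is convex.
- **Class G:** no further restriction is imposed.

### B. Mechanisms

A mechanism maps reports $\theta$ to a trajectory $z(\theta)\in\mathcal Z$ and to total taxes $\pi^i(\theta)$. Its *balance* and *regret* are
$$B(\theta)=\sum_i\pi^i(\theta),\qquad \mathrm{Reg}(\theta)=J(z(\theta);\theta)-V(\theta).$$

**Definition 1.** A mechanism is *$\epsilon$-efficient* if $\mathrm{Reg}(\theta)\le\epsilon$ for all $\theta$. It is *$\epsilon$-incentive compatible* if, for all $i$, $\theta$ and $\hat\theta=(\hat\theta^i,\theta^{-i})$,
$$J^i(z(\theta);\theta^i)+\pi^i(\theta)\le J^i(z(\hat\theta);\theta^i)+\pi^i(\hat\theta)+\epsilon .$$
When $\epsilon=0$ we say *efficient* and *truthful*.

Until Section VI, types are reported at time $0$.

### C. Main result

For class L, put
$$\rho_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1},\qquad r=\prod_{i=1}^N\rho_i .$$
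For classes C and G we assume a common range $\kappa_i=\kappa$, and we put
$$\alpha=\sqrt\kappa,\qquad k=\alpha+\frac1\alpha,\qquad m=\frac{k+\sqrt{k^2+4N(N-2)}}2 .$$
The constants of the three classes are
$$\Lambda_{\rm L}=\Big(\frac{1+r}{1-r}\Big)^2,\qquad \Lambda_{\rm C}=\Big(\frac mN\Big)^2,\qquad \Lambda_{\rm G}=1+\frac{\kappa-1}N . \tag{3}$$

**Theorem 1.** *Fix $N$, the ranges (a common range for C and G), and one of the three classes, with constant $\Lambda$. Let $d,s\ge0$. Every problem in the class admits an efficient and truthful mechanism with*
$$-d\,V(\theta)\le B(\theta)\le s\,V(\theta)\quad\text{for all }\theta \tag{4}$$
*if and only if*
$$N-1+d\ \ge\ \Lambda\,(N-1-s). \tag{5}$$

*If (5) fails, then there are a problem in the class and an $\epsilon>0$ for which no $\epsilon$-efficient and $\epsilon$-incentive compatible mechanism satisfies (4). This holds even if the weights are known to be diagonal and constant in time. The plant can be taken stable, linear and time invariant, with no constraints (L), with only input constraints of the form $[0,1]$ (C), or with only input constraints of the form $\{0,1\}$ (G).*

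Taking $d=s$ shows that the least worst-case value of $|B|/V$ is
$$b=(N-1)\frac{\Lambda-1}{\Lambda+1}. \tag{6}$$
Hence $b_{\rm L}=2(N-1)r/(1+r^2)$. For fixed $\kappa$ and $N\to\infty$,
$$b_{\rm C}\to\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa},\qquad b_{\rm G}\to\frac{\kappa-1}2 .$$
If deficits are forbidden, the least worst-case relative surplus is $(N-1)(1-1/\Lambda)$. None of these values depends on the dimension or the topology of the plant.

## IV. Proposed Mechanisms

**Definition 2.** Real functions $h^i(\theta^{-i})$, $i=1,\dots,N$, form a *$\Lambda$-split* if $V(\theta)\le\sum_ih^i(\theta^{-i})\le\Lambda V(\theta)$ for all $\theta$.

A $\Lambda$-split proves the "if" part of Theorem 1. Let $z(\theta)$ be optimal, set $\gamma=\max\{N-1-s,0\}$, and charge
$$\pi^i(\theta)=\sum_{j\ne i}J^j(z(\theta);\theta^j)-\gamma h^i(\theta^{-i}). \tag{7}$$
When the reports are $\hat\theta=(\hat\theta^i,\theta^{-i})$, the net cost of participant $i$ is $J(z(\hat\theta);\theta)-\gamma h^i(\theta^{-i})$. The true report minimizes it. Moreover, $B=(N-1)V-\gamma\sum_ih^i$ lies between $(N-1-\gamma\Lambda)V$ and $(N-1-\gamma)V$, so (5) implies (4).

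It remains to construct a split for each class.

### A. Linear plants without inequality constraints

We first extend $V$ to complex weights. Write $\mathcal Z=z^\circ+\mathcal S$, where $\mathcal S$ is a closed subspace. Let $\mathcal S_{\mathbb C}$ be its complexification and $\Pi$ the orthogonal projection onto $\mathcal S_{\mathbb C}$. Inner products are conjugate-linear in the first argument.

Call a bounded operator $\psi$ *accretive* if $\operatorname{Re}\langle z,\psi z\rangle\ge c\|z\|^2$ for some $c>0$ and all $z$. For such $\psi$, the operator $\Pi\psi|_{\mathcal S_{\mathbb C}}$ is invertible by the Lax–Milgram theorem. Hence
$$z_\psi=z^\circ-(\Pi\psi|_{\mathcal S_{\mathbb C}})^{-1}\Pi\psi z^\circ$$
is the unique point of $z^\circ+\mathcal S_{\mathbb C}$ with $\psi z_\psi\perp\mathcal S_{\mathbb C}$. Define
$$V(\psi)=\langle z^\circ,\psi z_\psi\rangle=\langle z_\psi,\psi z_\psi\rangle. \tag{8}$$
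The first expression is holomorphic in $\psi$, and the second shows that $\operatorname{Re}V(\psi)\ge0$. For real symmetric $\psi$, (8) is the optimal cost.

Next we construct a curve of weights that starts at the reported profile and erases each participant's report at one point. Let $\omega=\exp(2\pi\sqrt{-1}/N)$ and $a_j=\rho_j\omega^j$. Put
$$W_j=(\theta^j-I)(\theta^j+I)^{-1},\qquad 
\theta^j(\zeta)=\theta^j\Big(I-\frac{\zeta}{a_j}W_j\Big)\Big(I+\frac{\zeta}{a_j}W_j\Big)^{-1}. \tag{9}$$

**Lemma 1.** *The function $F(\zeta)=V(\theta^1(\zeta),\dots,\theta^N(\zeta))$ is holomorphic on $|\zeta|<1$ and has nonnegative real part. Moreover, $F(0)=V(\theta)$, and $F(a_i)$ does not depend on $\theta^i$.*

*Proof.* By (2), $\|W_j\|\le\rho_j$, so $\|\zeta W_j/a_j\|\le|\zeta|<1$. In an orthonormal eigenbasis of $\theta^j$, the operator $\theta^j(\zeta)$ is diagonal. Its entries have the form $\vartheta(1-w)/(1+w)$ with $\vartheta\ge\kappa_j^{-1/2}$ and $|w|\le|\zeta|$. Their real parts are at least $\kappa_j^{-1/2}(1-|\zeta|)/(1+|\zeta|)$. Thus the weights are accretive and holomorphic in $\zeta$, and (8) applies.

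Finally, $\theta^j(0)=\theta^j$. Since $(I-W_i)(I+W_i)^{-1}=(\theta^i)^{-1}$, we also have $\theta^i(a_i)=I$. ∎

The next lemma recovers $F(0)$ from the values $F(a_i)$. Define the public constants
$$\beta=\frac{2r}{1+r^2},\qquad \lambda_i=\beta\,\frac{1-\rho_i^2}{2\rho_i}\prod_{j\ne i}\frac{a_j-\rho_j^2a_i}{\rho_j(a_j-a_i)} .$$

**Lemma 2.** *If $F$ is holomorphic on the unit disc, $\operatorname{Re}F\ge0$, and $F(0)$ is real, then*
$$\Big|F(0)-\sum_i\lambda_iF(a_i)\Big|\le\beta F(0).$$

*Proof.* Consider the rational function
$$\mathcal R(\xi)=\prod_{j=1}^N\frac{a_j-\rho_j^2\xi}{\rho_j(a_j-\xi)} .$$
Because $a_j-\rho_j^2\xi=a_j(1-\bar a_j\xi)$, we have $|\mathcal R(\xi)|=1$ when $|\xi|=1$. The function is finite at infinity and has simple poles at the distinct points $a_i$, with residues $-2a_i\lambda_i/\beta$. Therefore, for some constant $c_0$,
$$\beta\mathcal R(\xi)=c_0-\sum_i\lambda_i\frac{\xi+a_i}{\xi-a_i}. \tag{10}$$
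The values $\mathcal R(0)=1/r$ and $\mathcal R(\infty)=r$ give $c_0+\sum_i\lambda_i=\beta/r$ and $c_0-\sum_i\lambda_i=\beta r$. Hence
$$c_0=1,\qquad \sum_i\lambda_i=\frac{1-r^2}{1+r^2}. \tag{11}$$

By the Herglotz representation theorem [19], a function $F$ as in the statement can be written as $F(\zeta)=\int\frac{\xi+\zeta}{\xi-\zeta}\,d\nu(\xi)$, where $\nu$ is a nonnegative measure of mass $F(0)$ on the unit circle. Integrating (10) gives
$$F(0)-\sum_i\lambda_iF(a_i)=\beta\int\mathcal R\,d\nu,$$
and the right-hand side has modulus at most $\beta F(0)$. ∎

Since $(1+\beta)/(1-\beta)=\Lambda_{\rm L}$, Lemmas 1 and 2 show that
$$h^i(\theta^{-i})=\frac{\operatorname{Re}\big(\lambda_iF(a_i)\big)}{1-\beta} \tag{12}$$
is a $\Lambda_{\rm L}$-split. Computing $F(a_i)$ amounts to solving the linear optimality equations of one LQ problem in complex arithmetic.

*Equal ranges.* If all $\kappa_i$ are equal, symmetry and (11) give $\lambda_i=\frac1N\frac{1-r^2}{1+r^2}$. In the counterfactual for participant $i$, participant $j$ has the weights
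$$\theta^j(I-\omega^{i-j}W_j)(I+\omega^{i-j}W_j)^{-1}.$$
For $d=s=b_{\rm L}$, the rebate in (7) is $(N-1)\lambda_i\operatorname{Re}F(a_i)$. This is the rule used in Section II.

These counterfactual weights do not involve $\kappa$, so an operator who does not know the range can use the rebate $\frac{N-1}N\operatorname{Re}F(a_i)$. Apply Lemma 2 with the smallest common range that contains the reports, and write $\hat r=(\max_j\|W_j\|)^N$. The average of the $\operatorname{Re}F(a_i)$ then lies between $\frac{1-\hat r}{1+\hat r}V$ and $\frac{1+\hat r}{1-\hat r}V$, so
$$|B|\le(N-1)\frac{2\hat r}{1-\hat r}\,V .$$

### B. Convex constraints

With inequality constraints $V$ need not be analytic, so we use real counterfactuals. The number $m$ is the larger root of $q(y)=y^2-ky-N(N-2)$. The equation $q(m)=0$ can be written as
$$(m\alpha-1)(m/\alpha-1)=(N-1)^2 . \tag{13}$$
Both factors are positive, because $m\ge k>\alpha$.

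For participant $i$, define the profile $\psi_{[i]}$ by
$$\psi_{[i]}^i=I,\qquad \psi_{[i]}^j=\frac{m\theta^j-I}{N-1}\quad(j\ne i). \tag{14}$$
These weights are uniformly positive definite and do not depend on $\theta^i$.

**Lemma 3.** *Let $\sigma=m/N$. If $\mathcal Z$ is convex, then $h^i=\sigma V(\psi_{[i]})/N$ is a $\Lambda_{\rm C}$-split.*

*Proof.* We claim that
$$\frac1N\sum_i\psi_{[i]}=\sigma\theta,\qquad \frac1N\sum_i\psi_{[i]}^{-1}\preceq\sigma\theta^{-1}. \tag{15}$$
The equality follows directly from (14). For the inequality, let $\vartheta\in[1/\alpha,\alpha]$ be an eigenvalue of some $\theta^j$. Since $\vartheta+1/\vartheta\le k$, (13) gives
$$(m\vartheta-1)(m/\vartheta-1)\ge(N-1)^2 .$$
This is equivalent to $1+(N-1)^2/(m\vartheta-1)\le m/\vartheta$, which is the required inequality.

Let $H=\frac1N\sum_iV(\psi_{[i]})$. Using an optimal trajectory for $\theta$ in every counterfactual problem gives $H\le\sigma V(\theta)$.

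Conversely, let $z_{[i]}$ be optimal for $\psi_{[i]}$. The average $\bar z$ of these trajectories lies in $\mathcal Z$. For every $y$,
$$V(\psi_{[i]})=\langle z_{[i]},\psi_{[i]}z_{[i]}\rangle\ge2\langle y,z_{[i]}\rangle-\langle y,\psi_{[i]}^{-1}y\rangle .$$
Average over $i$, use (15), and take $y=\theta\bar z/\sigma$. This gives $H\ge J(\bar z;\theta)/\sigma\ge V(\theta)/\sigma$. Hence $V\le\sigma H\le\sigma^2V$. ∎

### C. General plants

Here the optimal counterfactual gives the payer its largest admissible weights, in the spirit of the extreme-type rebate of [8]. Set
$$h^i(\theta^{-i})=\frac1NV(\alpha I,\theta^{-i}). \tag{16}$$
Let $z$ be optimal for $\theta$. Since $\theta^i\preceq\alpha I\preceq\kappa\theta^i$,
$$V(\theta)\le V(\alpha I,\theta^{-i})\le V(\theta)+(\kappa-1)J^i(z;\theta^i).$$
Averaging over $i$ shows that (16) is a $\Lambda_{\rm G}$-split.

## V. Optimality

### A. A parity obstruction

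Fix two types $\theta^{i,+}$ and $\theta^{i,-}$ for each participant. A sign vector $e\in\{\pm1\}^N$ selects a profile $\theta^e$. Call $e$ *even* if $\chi(e)=\prod_ie_i$ equals $1$, and *odd* otherwise. For $\epsilon=0$, the following lemma is the classical obstruction of [3], [5].

**Lemma 4.** *Let $0\le\epsilon\le1$. Suppose that a mechanism is $\epsilon$-efficient and $\epsilon$-incentive compatible on the product of the segments $[\theta^{i,-},\theta^{i,+}]$. Then*
$$\Big|\sum_e\chi(e)\big[(N-1)V(\theta^e)-B(\theta^e)\big]\Big|\le C\sqrt\epsilon,$$
*where $C$ does not depend on the mechanism or on $\epsilon$.*

*Proof.* Let $U^i(\theta)=J^i(z(\theta);\theta^i)+\pi^i(\theta)$. Fix $i$ and the other types, and parametrize the segment from $\theta^{i,-}$ to $\theta^{i,+}$ linearly by $\tau\in[0,1]$. Put
$$g(\tau)=J^i(z(\tau);\theta^{i,+})-J^i(z(\tau);\theta^{i,-}).$$
By (2) and $\mathrm{Reg}\le1$, the function $g$ is bounded independently of the mechanism.

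Both $Y=U^i$ and $Y=V$ satisfy
$$Y(\tau')\le Y(\tau)+(\tau'-\tau)g(\tau)+\epsilon\quad\text{for all }\tau,\tau'.$$
For $U^i$ this is incentive compatibility. For $V$ it follows by using the trajectory $z(\tau)$ at $\tau'$.

Consequently, over a step from $\tau$ to $\tau'=\tau+1/n$, the increments of both functions lie in the interval $[g(\tau')/n-\epsilon,\ g(\tau)/n+\epsilon]$. Summing the lengths of these intervals gives
$$\big|(U^i-V)(1)-(U^i-V)(0)\big|\le\frac{g(0)-g(1)}n+2n\epsilon .$$
Take $n=\lceil\epsilon^{-1/2}\rceil$, or let $n\to\infty$ if $\epsilon=0$. Pairing the sign vectors that differ only in $e_i$ shows that $\sum_e\chi(e)(U^i-V)(\theta^e)=O(\sqrt\epsilon)$. The lemma follows from the identity
$$B-(N-1)V=\sum_i(U^i-V)-\mathrm{Reg}.\qquad∎$$

If the mechanism also satisfies (4), then $(N-1)V-B$ lies between $(N-1-s)V$ and $(N-1+d)V$. Lemma 4 then gives
$$(N-1-s)\sum_{e\text{ odd}}V(\theta^e)\le(N-1+d)\sum_{e\text{ even}}V(\theta^e)+C\sqrt\epsilon . \tag{17}$$
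We therefore look for problems in which odd profiles cost $\Lambda$ times as much as even ones.

### B. Three single-stage problems

In each problem, participant $i$ has an input $u^i\in\mathbb R^2$ and the two types
$$\theta^{i,\pm}=\mathrm{diag}\big(\kappa_i^{\mp1/2},\kappa_i^{\pm1/2}\big).$$
The joint input must lie in a set $\mathcal A\subset\mathbb R^{2N}$.

*Class L.* Let $\mathcal A$ be the affine set of inputs
$$u^i=\tfrac1{\sqrt2}\,(y_{i-1}+y_i,\ y_{i-1}-y_i),\qquad y_0=y_N=1,$$
where $y_1,\dots,y_{N-1}$ are free. This chain is related to the tridiagonal examples for the decay of inverse matrices in [20].

With $w_i=e_i\rho_i$ and $\Delta_i=y_i-w_iy_{i-1}$, the cost of participant $i$ is
$$\frac{(1+w_i^2)(y_{i-1}^2+y_i^2)-4w_iy_{i-1}y_i}{1-w_i^2}=y_{i-1}^2-y_i^2+\frac{2\Delta_i^2}{1-w_i^2}.$$
The terms $y_{i-1}^2-y_i^2$ sum to zero. Let $P_i=\prod_{j>i}w_j$, so that $P_N=1$ and $P_0=\chi(e)r$. The only restriction on the $\Delta_i$ is $\sum_iP_i\Delta_i=1-P_0$. Telescoping gives $\sum_iP_i^2(1-w_i^2)=1-P_0^2$. By the Cauchy–Schwarz inequality and its equality case,
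$$V(\theta^e)=\frac{2(1-P_0)^2}{1-P_0^2}=2\,\frac{1-\chi(e)r}{1+\chi(e)r}.$$
The ratio of the odd value to the even value is $\Lambda_{\rm L}$.

For the other two classes we fix a vector $v^+=(v_1,v_2)$, put $v^-=(v_2,v_1)$, and write $v^e=(v^{e_1},\dots,v^{e_N})$.

*Class G.* Take $v^+=(1,0)$ and $\mathcal A=\{v^e:e\text{ even}\}$. An even profile has value $N/\alpha$. At an odd profile at least one participant must use its expensive input, and exactly one suffices. The value is then $(N-1)/\alpha+\alpha$, and the ratio is $\Lambda_{\rm G}$.

*Class C.* Take $v_1=N-1$ and $v_2=m/\alpha-1>0$, and let $\mathcal A$ be the convex hull of $\{v^e:e\text{ even}\}$. Let $\ell(\tau)$ be the cost of the input $(1-\tau)v^++\tau v^-$ under the weights $\mathrm{diag}(1/\alpha,\alpha)$. This function is convex, and
$$\ell'(0)=2(v_1-v_2)(\alpha v_2-v_1/\alpha).$$

We check that $\ell'(0)\ge0$. We have $q(N)=N(2-k)<0$ and $q(Nk/2)=N(N-2)(k^2/4-1)\ge0$. Hence $m\le Nk/2<N\alpha$, which gives $v_1-v_2=N-m/\alpha>0$. By (13),
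$$\frac{v_1}{v_2}=\frac{m\alpha-1}{N-1}\le\frac{N\alpha^2+N-2}{2(N-1)}\le\alpha^2 .$$
Thus $\ell$ is nondecreasing on $[0,1]$.

Equation (13) also gives $(N-1)v^++v^-=m\,(\alpha v_2,\ v_1/\alpha)$. Therefore
$$\ell(1/N)=(m/N)^2\big(\alpha v_2^2+v_1^2/\alpha\big)=\Lambda_{\rm C}\,\ell(0).$$

A point of $\mathcal A$ is the mean of $v^{e'}$ for a random even vector $e'$. Under the profile $\theta^e$ it costs $\sum_i\ell(\tau_i)$, where $\tau_i=\Pr(e'_i\ne e_i)$. If $e$ is even, the minimum is $N\ell(0)$. If $e$ is odd, then $\sum_i\tau_i\ge1$, so convexity and monotonicity give a cost of at least $N\ell(1/N)$. The ratio is therefore at least $\Lambda_{\rm C}$.

### C. Realization by a plant

Each of the three sets has the form
$$\mathcal A=\{u:\ E(u,\varphi)=c\text{ for some }\varphi\in\Phi\}$$
with $E$ linear. For class L no variable $\varphi$ is needed.

For the other two classes we use the flow description of parity [21]. Take nodes $(i,p)$ with $0\le i\le N$ and $p=\pm1$. For $i\ge1$ and each sign $e_i$, draw an arc labeled $e_i$ from $(i-1,p)$ to $(i,pe_i)$. Paths from $(0,1)$ to $(N,1)$ correspond to even sign vectors. Let the equations $E(u,\varphi)=c$ state that $\varphi\in\mathbb R^{4N}$ is a unit flow between these two nodes, and that $u^i$ is the flow-weighted sum of the vectors $v^{e_i}$ over the arcs of layer $i$. A nonnegative unit flow in an acyclic graph is a convex combination of paths. Hence $\Phi=[0,1]^{4N}$ gives the set for class C, and $\Phi=\{0,1\}^{4N}$ gives the set for class G.

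Now consider the plant with state $(\xi,\eta)$ and input $(u,\varphi)$:
$$\xi_{t+1}=0,\qquad \eta_{t+1}=\xi_t-E(u_t,\varphi_t),\qquad \varphi_t\in\Phi,\qquad (\xi_0,\eta_0)=(c,0).$$
Its state matrix is nilpotent. Assign $\xi$, $\eta$ and $\varphi$ to participant 1, with nominal weights $\delta$, $1/\delta$ and $\delta$, and keep these weights nominal in both of its types. The weights on $u^i$ are $\theta^{i,\pm}$ at all times.

Zero input is optimal for $t\ge1$, so the optimal cost is
$$\delta|c|^2+\min_{u,\ \varphi\in\Phi}\Big\{u^\top\theta^eu+\delta|\varphi|^2+\delta^{-1}|c-E(u,\varphi)|^2\Big\}.$$
As $\delta\to0$, this tends to the single-stage value. Indeed, a single-stage optimizer gives the upper bound. For the lower bound, the minimizers stay bounded and their limit points satisfy $E(u,\varphi)=c$.

Suppose that (5) fails. Then $N-1-s>0$, and for small $\delta$ the left-hand side of (17) strictly exceeds the first term on the right. Hence (17) is violated for all sufficiently small $\epsilon\ge0$. This completes the proof of Theorem 1. ∎

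## VI. Online Implementation

Suppose now that $\Theta^i_t$ is reported only at time $t$. Each participant's admissible sequences may be any subset of those satisfying (2), such as the slowly varying sequences of [1]. The operator runs a causal controller, for example an MPC law, which produces a trajectory $z(\theta)\in\mathcal Z$.

Let $J^i_{0:t}$ be the reported cost of participant $i$ along the realized trajectory through time $t$, and let $J_{0:t}=\sum_iJ^i_{0:t}$. Let $V_t$ be the optimal value of the problem truncated to stages $0,\dots,t$. Let $h^i_t$ be the split (12), the split of Lemma 3, or the split (16) for that truncated problem, according to the class. The proofs in Section IV apply to it unchanged. The counterfactual weights are formed stage by stage, so all these quantities are known at time $t$.

With $\gamma=2(N-1)/(\Lambda+1)$, define the cumulative tax
$$\pi^i_{0:t}=\sum_{j\ne i}J^j_{0:t}-\gamma h^i_t-\frac{N-1}N\big(J_{0:t}-V_t\big). \tag{18}$$
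At time $t$ the operator charges $\pi^i_{0:t}-\pi^i_{0:t-1}$, where $\pi^i_{0:-1}=0$.

The first two terms of (18) form a tax of the kind proposed in [1]. The last term refunds a share of the controller's accumulated regret. Without it, that regret would enter the balance multiplied by $N-1$. The refund depends on the payer's own report, but it does not enlarge $\epsilon$.

**Theorem 2.** *Consider a problem in one of the three classes (with a common range for C and G), and let $b$ be given by (6). Under the taxes (18), the following hold.*

*(a) For every causal controller, all reports and every $t$,*
$$\Big|\sum_i\pi^i_{0:t}\Big|\le b\,V_t\le b\,J_{0:t}.$$

*(b) If the controller is $\epsilon$-efficient, then the cumulative taxes converge and the mechanism is $\epsilon$-incentive compatible. The same bound on the gain from misreporting holds after every history of reports from which truthful continuation is admissible, with the other participants' report sequences held fixed.*

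*Proof.* (a) Summing (18) over $i$ cancels the realized costs and leaves $(N-1)V_t-\gamma\sum_ih^i_t$. By Definition 2, this lies in $[-bV_t,bV_t]$. Also $V_t\le J_{0:t}$, because the realized trajectory is feasible.

(b) The Appendix shows that $V_t\to V$ and $h^i_t\to h^i$. If the reports are $\hat\theta=(\hat\theta^i,\theta^{-i})$ and the true type of participant $i$ is $\theta^i$, its total net cost is therefore
$$J(z(\hat\theta);\theta)-\frac{N-1}N\mathrm{Reg}(\hat\theta)-\gamma h^i(\theta^{-i}).$$
We have $J(z(\hat\theta);\theta)\ge V(\theta)$ and $J(z(\theta);\theta)=V(\theta)+\mathrm{Reg}(\theta)$. The gain from reporting $\hat\theta^i$ instead of $\theta^i$ is thus at most
$$\frac1N\mathrm{Reg}(\theta)+\frac{N-1}N\mathrm{Reg}(\hat\theta)\le\epsilon .$$

For a deviation that starts at time $t$, causality makes the earlier costs and taxes the same under both continuations. We may therefore treat the earlier reports as true and apply the same bound. ∎

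By the second part of Theorem 1, no constant smaller than $b$ is valid for all plants of the class and all small $\epsilon$.

An operator who needs exact balance at every step can return the residual in equal shares. This raises the bound on the gain from misreporting by at most $(2b/N)\sup_\theta V(\theta)$. In class L, the increase is at most $4r\sup_\theta V(\theta)$.

## VII. Conclusion

For quadratic costs with weights in a known range, we found the exact worst-case budget imbalance of efficient and truthful control in three classes of plants. We also gave real-time taxes that meet these bounds. Without inequality constraints, complex counterfactual weights make the imbalance of a linear plant exponentially small in the number of participants. Actuator saturation can force it to a constant fraction of the control cost, and on/off actuators to a larger one.

The lower bounds are worst cases over plants, so a particular grid may admit a smaller imbalance. The mechanisms do not guarantee voluntary participation, and they control the sum of the taxes rather than the size of each one. The truncated problems in (18) grow with time, although they are needed only for settlement and not for control. Open questions include the exact constants for classes C and G with unequal ranges, and for participants with a single private scalar.

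## Appendix: Convergence of the Truncated Values

*Real weights.* Let $\psi$ be a bounded, uniformly positive definite profile of stage weights. The values $V_t(\psi)$ are nondecreasing in $t$ and bounded by $\inf_{\mathcal Z}J(\cdot\,;\psi)$. Each truncated problem has a minimizer, because its feasible set is closed and its cost is coercive. Extended by zero, these minimizers are bounded in $\ell^2$, so a subsequence converges stage by stage to some $z\in\ell^2$. Since each $f_t$ is continuous and each $\mathcal Y_t$ is closed, $z\in\mathcal Z$. Fatou's lemma gives $J(z;\psi)\le\lim_tV_t(\psi)$. Hence the infimum is attained and $V_t(\psi)\to V(\psi)$.

*Complex weights in class L.* Let $\psi$ be an accretive profile of stage weights. Let $z^{(t)}$ be the stationary point that defines (8) for the truncated problem, extended by zero. The truncation of $z^\circ$ is feasible for that problem, and truncations of elements of $\mathcal S_{\mathbb C}$ are feasible directions. Since $\psi$ is block diagonal in time, it follows that
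$$\psi z^{(t)}\perp\mathcal S_{\mathbb C},\qquad V_t(\psi)=\langle z^\circ,\psi z^{(t)}\rangle=\langle z^{(t)},\psi z^{(t)}\rangle .$$
Accretivity gives $c\|z^{(t)}\|^2\le\|\psi\|\,\|z^\circ\|\,\|z^{(t)}\|$, so the sequence is bounded. Any weak limit point $z$ satisfies the linear equations (1) and $\psi z\perp\mathcal S_{\mathbb C}$. By uniqueness, $z=z_\psi$. Thus $z^{(t)}$ converges weakly to $z_\psi$, and $V_t(\psi)\to\langle z^\circ,\psi z_\psi\rangle=V(\psi)$. ∎
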